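# Blind Hyperspectral Reconstruction from Binary Spectral Projections: The Sharp Failure Exponent at the Minimal Measurement Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies spectral compressive acquisition (SpeCA) of a noise-free image of rank $p$ with $n_b$ bands and $n$ pixels. One matrix $A$ with $m_a\ge p$ rows measures every pixel, and further matrices measure some sampled pixels. Identifiability requires the sampled spectra, counted once per measurement, to contain $n_b-m_a$ disjoint bases of the signal subspace. We prove that this condition alone suffices for Rademacher and Bernoulli(1/2) measurements, in the following sense. A two-step linear decoder is exact unless $A$ lowers the rank of the image, or an event of probability at most $2^{-(1-o(1))n_b}$ occurs. The bound is uniform in the image and its rank. When the number of sampled measurements is minimal and positive, its exponent is attained for every such image. For almost every signal subspace, $p(n+n_b-p)$ binary projections satisfying the condition therefore recover the image with exponentially high probability. The main tool is an extension of Tikhomirov's singularity theorem to Khatri–Rao systems with one deterministic factor.**

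***Index Terms*—Hyperspectral imaging, blind compressive sensing, binary random projections, Khatri–Rao product, singularity probability.**

## I. Introduction

An imaging spectrometer can reduce its data rate by transmitting a few random projections of each spectrum. Martín and Bioucas-Dias [1] introduced SpeCA to reconstruct an image from such projections when the spectra lie in an unknown $p$-dimensional subspace. Their main theorem asserts exact recovery from $m_a\ge p$ common projections per pixel and $n_bp$ further projections, provided that $n_bp$ sampled pixels are in general linear position. It is stated for Gaussian, Rademacher and Bernoulli matrices.

The two binary laws are of particular practical interest, since they can be implemented with micromirrors or with additions alone. However, the proof in [1] uses that random vectors are in general position with probability one. This is false for binary vectors, and recovery can indeed fail (Section III-A). Bounding the failure probability is a singularity problem for a random matrix with rows $s_j\otimes b_j$. Here $b_j$ is random, while $s_j\in\mathbb R^p$ is dictated by the scene. For $p\ge2$ the entries are dependent, and the $s_j$ may be repeated or arbitrarily ill conditioned.

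### A. Proposed Approach and Contributions

We determine the exponential rate of this probability for noise-free data and all $1\le p\le m_a\le n_b$. Theorem 1 strengthens the theorem of [1] in three ways.

1. For the binary laws, failure beyond the event $\operatorname{rank}(AX)<p$ has probability at most $2^{-(1-o(1))n_b}$. This exponent is optimal.
2. General position is replaced by the necessary condition that the samples contain $n_b-m_a$ disjoint bases.
3. The bound holds with only $p(n_b-m_a)$ further projections, which is the least possible number.

The first item, under the weak hypotheses of the other two, is the main contribution. The proof counts exact linear relations and uses no nets, so the conditioning of the image plays no role.

### B. Related Work

Biswas *et al.* [2] analyzed a two-step scheme of the same kind under spark conditions, assuming that any $p$ columns are independent. The works [3], [4] treat independent Gaussian sketches of the columns. They assume incoherence or low spikiness and use more measurements than there are degrees of freedom, and [3] also handles noise. For *generic* $b_j$, the independence of the vectors $s_j\otimes b_j$ is governed by matroid union [5], [6]. Parts (a) and (b) of Theorem 1 are simple instances of that theory.

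For a $q\times q$ matrix of independent signs, Kahn, Komlós and Szemerédi [7] proved an exponential singularity bound, which was improved in [8], [9]. Tikhomirov [10] obtained the optimal rate $(1/2+o(1))^q$, and Hu, Song and Wu [11] recently obtained the asymptotic $(2+o(1))q^22^{-q}$. Deterministic shifts are considered in [12]. These results concern independent entries, which corresponds to $p=1$ here, and for unshifted matrices [11] is finer than our bound. We know of no earlier sharp exponent for $p\ge2$ and general deterministic $s_j$.

Several ideas in our proof are borrowed. Trading random equations for more probable relations comes from [7]. The backward path and the $\ell_2$ decrement in Lemma 1 are adapted from [10]. Describing a vector by its short relations is the idea behind Freiman isomorphisms. Lemma 4 and the count (10) are in the spirit of Karger's matroid sampling [13].

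### C. Paper Organization

Section II gives the decoder and the theorems. Section III derives their consequences, and Section IV concludes. The proofs of the theorems are in the Appendix.

## II. Problem Formulation and Proposed Solution

### A. The Measurement Strategy

Let $X=[x_1,\dots,x_n]\in\mathbb R^{n_b\times n}$ have rank $p\ge1$ and column space $\mathcal S$. As in [1], the measurements are
$$Y_a=AX,\qquad y_{b,k}=B_kx_{i_k},\quad k=1,\dots,n_v,$$
where $A\in\mathbb R^{m_a\times n_b}$ and $B_k\in\mathbb R^{m_b\times n_b}$. The indices $i_k$ are fixed. If they are drawn independently of the matrices, we condition on them.

List the sampled spectra $x_{i_k}$, repeating each $m_b$ times. Let $\kappa$ be the largest number of disjoint bases of $\mathcal S$ in this list.

### B. The Reconstruction Algorithm

If $Y_a$ has rank $p$, it has the same row space as $X$. A factorization $Y_a=FS$ with $S=[s_1,\dots,s_n]\in\mathbb R^{p\times n}$ then gives $X=MS$, where
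$$AM=F,\qquad B_kMs_{i_k}=y_{b,k},\quad k=1,\dots,n_v.\tag{1}$$
The decoder of [1] solves only the second group of equations. We keep both.

> **Algorithm 1.**
> 1. If $\operatorname{rank}Y_a<p$, declare failure. Otherwise factor $Y_a=FS$.
> 2. Solve (1) for $M$. Declare failure if the solution is not unique.
> 3. Return $MS$.

The algorithm either returns $X$ or declares failure. Let $P_{\rm fail}$ be its failure probability, and put $P_X=\mathbb P(\operatorname{rank}(AX)<p)$.

**Theorem 1.** *Let $p\le m_a\le n_b$ and $d=n_b-m_a$.*

*(a) If $\kappa<d$, then for every choice of $A$ and the $B_k$, another matrix of rank at most $p$ has the same measurements as $X$.*

*(b) If $\kappa\ge d$ and all entries of $A$ and the $B_k$ are i.i.d. standard Gaussian, then $P_{\rm fail}=0$.*

*(c) If $\kappa\ge d$ and all entries are i.i.d. Rademacher, or all are i.i.d. Bernoulli(1/2), then for every $\varepsilon>0$,*
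$$P_X\le P_{\rm fail}\le P_X+C_\varepsilon2^{-(1-\varepsilon)n_b},\tag{2}$$
*where $C_\varepsilon$ depends only on $\varepsilon$. Moreover, $P_X\le\min\{2^{p-m_a},\,C_\varepsilon2^{-(1-\varepsilon)m_a}\}$.*

*(d) If, in (c), $m_bn_v=pd>0$, then $P_{\rm fail}\ge P_X+2^{-n_b-2}$.*

*Proof.* See Appendix D. □

Part (c) rests on the next theorem. Call a random vector in $\mathbb R^q$ *binary* if it is uniform on a deterministic translate of $\{0,1\}^q$. Different vectors may have different translates. A Rademacher vector is twice a binary vector.

**Theorem 2.** *Let $1\le p\le q$, $0\le m\le q$, $d=q-m$ and $N=pd$. Let $s_1,\dots,s_N$ be a list that can be partitioned into $d$ bases of $\mathbb R^p$. Let $b_1,\dots,b_N$ and the rows of $A\in\mathbb R^{m\times q}$ be independent binary vectors. For every $\varepsilon>0$, the probability that*
$$A\Delta=0,\qquad b_j^T\Delta s_j=0,\quad j=1,\dots,N,\tag{3}$$
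*has a nonzero solution $\Delta\in\mathbb R^{q\times p}$ is at most $C_\varepsilon2^{-(1-\varepsilon)q}$.*

*Proof.* See Appendices A–C. □

System (3) has $qp$ equations in $qp$ unknowns. For $m=0$, its matrix is the Khatri–Rao matrix with rows $(s_j\otimes b_j)^T$.

### C. A Note on the Measurement Rate and Complexity

The condition $\kappa\ge d$ can hold with $m_bn_v=pd$. For $m_a=p$, the total number of measurements is then $p(n+n_b-p)$, the dimension of the set of rank-$p$ matrices. The encoder is that of [1]. After eliminating $AM=F$, the decoder solves for $pd$ unknowns instead of $pn_b$.

## III. Results

This section gives three consequences for the binary laws.

### A. No Decoder Does Better

Suppose that some pixel is not sampled. If $\operatorname{rank}(AX)<p$, we can add a nonzero vector of $\mathcal S\cap\ker A$ to that pixel without changing the measurements. If two solutions of (1) differ by $\Delta\ne0$, then $X+\Delta S$ has the same measurements as $X$. Thus Algorithm 1 fails only when the data do not determine $X$ among matrices of rank at most $p$.

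If $\mathcal S$ contains $e_1-e_2$, the rank drops whenever the first two columns of $A$ agree. Hence $P_X\ge2^{-m_a}$, even when the pixels are in general position. The binary case of [1, Theorem 1] therefore cannot hold with probability one, and the exponent $m_a$ in Theorem 1(c) is optimal in the worst case.

### B. Recovery at the Dimension Count

**Corollary 1.** *Let $m_a=p<n_b$. For almost every subspace $\mathcal S$, and every $X$ with column space $\mathcal S$ whose sampled list consists of $n_b-p$ disjoint bases, the $p(n+n_b-p)$ binary measurements give*
$$2^{-n_b-2}\le P_{\rm fail}\le 2C_\varepsilon2^{-(1-\varepsilon)n_b}.$$

*Proof.* The matrix $A$ takes finitely many values. Almost every $\mathcal S$ meets the kernels of all the full-rank values trivially. For such $\mathcal S$, we have $P_X=\mathbb P(\operatorname{rank}A<p)$. Add independent rows to make $A$ square, and bound this probability by the case $m=0$, $p=1$ of Theorem 2. Then apply Theorem 1(c) and (d). □

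### C. The Original Decoder

Suppose that there are $n_bp$ sampled spectra of which any $p$ are independent. Then $\kappa\ge n_b$. Whenever $\kappa\ge n_b$, Theorem 2 with $m=0$ shows that the unmodified decoder of [1] also satisfies (2). This condition permits repeated pure pixels and sparse mixtures.

## IV. Conclusions and Future Research Lines

For noise-free data, binary SpeCA works under the same sampling condition as Gaussian SpeCA, apart from a loss of rank under $A$ and an event of probability at most $2^{-(1-o(1))n_b}$. We have not optimized $C_\varepsilon$, so this bound should be read asymptotically. Natural next steps are to find the subexponential factor and to study stability under noise at the minimal rate.

## Appendix: Proofs of Theorems 1 and 2

Write $[q]=\{1,\dots,q\}$. For $v\in\mathbb R^q$ and $x$ uniform on $\{0,1\}^q$, put
$$\rho(v)=\max_t\mathbb P(x\cdot v=t).$$
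The values of $\rho$ lie in $\Lambda=\{i2^{-q}:1\le i\le2^q\}$. For a binary or standard Gaussian vector $b$, we have $\mathbb P(b\cdot v=0)\le\rho(v)$. We use two classical facts.

- If $v$ has $s\ge1$ nonzero entries, then $\rho(v)\le2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$ [14].
- An affine subspace of dimension $i$ contains at most $2^i$ points of a translate of $\{0,1\}^q$ [15]. Indeed, it projects injectively onto some $i$ coordinates.

A *weight* is a finitely supported nonnegative function on linear subspaces, with total mass at most one. The dimension $q$ is always assumed large in terms of the fixed constants.

### A. Vectors with Intermediate Concentration

**Lemma 1.** *Fix $\delta\in(0,1/4)$ and $\Gamma\ge1$. There is $\rho_0\in(0,1/4]$ such that, for all large $q$, some weight $Q$ satisfies*
$$\sum_{W\ni v}Q(W)\,\rho(v)^{\dim W-q}\ge\Gamma^q\tag{4}$$
*for every $v\in\mathbb R^q$ with $2^{-(1-\delta)q}\le\rho(v)\le\rho_0$.*

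*Proof.* Put $u=\lfloor\delta q/3\rfloor$ and choose an integer $K$ with $(K/2)^{\delta/4}\ge8\Gamma$. Write $\rho=\rho(v)$. Call $v$ *steep* if its restriction $v_I$ to some set $I$ of at least $q-2u$ coordinates has $\rho(v_I)\ge K\rho$. We construct one weight for steep vectors and one for the others, each giving at least $2\Gamma^q$ in (4). Their average proves the lemma.

*Step 1: steep vectors.* Choose $I\subseteq[q]$ uniformly. Choose $x^0,\dots,x^u$ independently and uniformly in $\{0,1\}^I$, padded with zeros. Let $Q_1$ be the law of the orthogonal complement of the differences $x^i-x^0$.

Let $v$ be steep with witness $I$, and let $\mathcal F\subseteq\{0,1\}^I$ be a level set of $x\cdot v$ of measure at least $K\rho$. With probability at least $4^{-q}$, this $I$ is chosen and $x^0\in\mathcal F$. The affine hull of at most $u$ points has measure at most $2^{u-1-|I|}\le\rho/2$. So each later point falls in $\mathcal F$, outside the hull of its predecessors, with probability at least $K\rho/2$. When all do, the subspace contains $v$ and has codimension $u$. The sum in (4) is thus at least $4^{-q}(K/2)^u\ge2\Gamma^q$.

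*Step 2: the initial coordinates of the other vectors.* Fix $\rho\in\Lambda$ in the stated range, and let $\mathcal V$ be the set of non-steep $v$ with $\rho(v)=\rho$. Call $y\in\{-2,\dots,2\}^q$ a *short relation* if $y\cdot v=0$. Let $R_k(v)$ be the span of the short relations supported on $[k]$. Our goal is to count the spaces $R_q(v)$ for $v\in\mathcal V$. We begin with $k_0=q-u$.

Let $\mathcal F\subseteq\{0,1\}^{k_0}$ be a level set of $x\cdot v$ of measure at least $\rho$. We claim that the affine hull of any $\mathcal G\subseteq\mathcal F$ of measure at least $\rho/2$ has codimension at most $r=\lceil64K/\delta^2\rceil+1$ in $\mathbb R^{k_0}$.

Let $c$ be this codimension. Take $x$ uniform on $\mathcal G$, and put $\Omega=\mathbb E(2x-\mathbf 1)(2x-\mathbf 1)^T$. This matrix has unit diagonal and nullity at least $c-1$. Hence
$$\sum_{i\ne j}\Omega_{ij}^2=\|\Omega-\mathrm{Id}\|_F^2\ge c-1.$$
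For $J\subseteq[k_0]$ of size $u$, the density of $x_J$ with respect to the uniform law is at most $\rho(v_{[k_0]\setminus J})/(\rho/2)\le2K$. Its mean square is therefore at most $2K$. Bessel's inequality gives $\sum_{i\ne j\in J}\Omega_{ij}^2\le4K$. A uniformly random $J$ contains a given pair with probability at least $(\delta/4)^2$, so averaging proves the claim.

Now draw $x^0,\dots,x^{k_0-r}$ uniformly from $\{0,1\}^{k_0}$ and $y^1,\dots,y^r$ uniformly from $\{-2,\dots,2\}^{k_0}$, all independently. We have $x^0\in\mathcal F$ with probability at least $2^{-q}$. By the claim, each later $x^i$ lies in $\mathcal F$, outside the hull of its predecessors, with probability at least $\rho/2$. The differences $x^i-x^0$ then span a subspace of $R_{k_0}(v)$ of dimension $k_0-r$. The $y^i$ complete it to $R_{k_0}(v)$ with probability at least $5^{-rq}$.

This experiment does not depend on $v$, and it produces each $R_{k_0}(v)$ with probability at least $(4\cdot5^r)^{-q}\rho^{k_0}$. Therefore
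$$\#\{R_{k_0}(v):v\in\mathcal V\}\le(4\cdot5^r)^q\rho^{-k_0},\qquad\dim R_{k_0}(v)\ge k_0-r.\tag{5}$$

*Step 3: short lists for the last coordinates.* Let $\eta\in(0,1/2]$ be a constant to be chosen, and set $\rho_0=\eta/2$. Let $f_k$ be the probability mass function of $\sum_{i\le k}x_iv_i$, with $x$ uniform on the cube. Then
$$f_k(t)=\tfrac12\big(f_{k-1}(t)+f_{k-1}(t-v_k)\big).$$
Choose $t_q$ with $f_q(t_q)=\rho$. Going backward, set $t_{k-1}=t_k-x_k^*v_k$, where $x_k^*\in\{0,1\}$ maximizes $f_{k-1}(t_{k-1})$. The numbers $a_k=f_k(t_k)$ are positive and nonincreasing in $k$. In particular $t_0=0$, so $t_k=\sum_{i\le k}x_i^*v_i$.

Call $k\in\{k_0+1,\dots,q\}$ *free* if $a_{k-1}-a_k>\rho/2$. Since $a_{k_0}\le K\rho$, at most $2K$ indices are free. For any other $k>k_0$, we have $2a_k-a_{k-1}\ge\rho/2$. This says that $v_k$ belongs to
$$L_k=\{w:f_{k-1}(t_{k-1}+(2x_k^*-1)w)\ge\rho/2\},\qquad|L_k|\le2/\rho.$$

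Define
$$E_k(w)=\sum_t\big(f_{k-1}(t)-f_{k-1}(t-w)\big)^2,\qquad L_k'=\{w\in L_k:E_k(w)\le8K\rho/u\}.$$
The parallelogram law gives $E_k(v_k)=4(\|f_{k-1}\|_2^2-\|f_k\|_2^2)$. The sum of these numbers over $k>k_0$ is at most $4\|f_{k_0}\|_2^2\le4K\rho$. So at least $u/2-2K\ge u/3$ nonfree indices have $v_k\in L_k'$. Call these indices *cheap*.

We claim that $|L_k'|\le\eta/\rho$. We may assume $|L_k|>\eta/\rho$, so that $\|f_{k-1}\|_2^2\ge\eta\rho/4$. Let $\nu=\lceil16/\eta^2\rceil$. If $w$ is a sum of $\nu$ elements of $L_k'$, the triangle inequality gives $E_k(w)\le8K\nu^2\rho/u\le\eta\rho/4$. Hence
$$\sum_tf_{k-1}(t)f_{k-1}(t-w)=\|f_{k-1}\|_2^2-\tfrac12E_k(w)\ge\eta\rho/8.$$
The left side sums to one over all real $w$, so there are at most $8/(\eta\rho)$ such sums. On the other hand, the $\nu$-fold sumset of a finite set of reals $L_k'$ has at least $\nu(|L_k'|-1)$ elements. Thus $|L_k'|\le1+\eta/(2\rho)\le\eta/\rho$.

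*Step 4: counting.* For $y,y'\in\{0,\pm1\}^{k-1}$, we have $y\cdot v=y'\cdot v$ exactly when $y-y'\in R_{k-1}(v)$. So $R_{k-1}(v)$ determines $f_{k-1}(x\cdot v)$ for each $x\in\{0,1\}^{k-1}$. It also determines
$$E_k(y\cdot v)=2\,\mathbb P((x-x')\cdot v=0)-2\,\mathbb P((x-x')\cdot v=y\cdot v),$$
where $x,x'$ are independent and uniform on $\{0,1\}^{k-1}$. Every element of $L_k$ has the form $y\cdot v$ with $y\in\{0,\pm1\}^{k-1}$. Consequently $R_{k-1}(v)$ and $x^*$ determine $L_k$ and $L_k'$ as lists of classes of such $y$ modulo $R_{k-1}(v)$.

At a nonfree index, naming the class $y$ of $v_k$ determines the subspace $R_{k-1}(v)+\operatorname{span}(e_k-y)$ of $R_k(v)$, and raises the dimension by one. At any index, further short relations may be needed to generate $R_k(v)$. By (5), at most $r'=r+2K$ further relations are needed over all $k>k_0$, and $\dim R_q(v)\ge q-r'$. The index at which a further relation is used is its last nonzero coordinate.

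Thus $R_q(v)$ is determined by:

- the space $R_{k_0}(v)$ and the vector $x^*$;
- the labeling of the indices as free, cheap or neither;
- $r'$ short relations, some possibly zero;
- one list position for each nonfree index.

The number of spaces $R_q(v)$ is therefore at most
$$(4\cdot5^r)^q\rho^{-k_0}\cdot2^q\,3^q\,5^{r'q}\,(2/\rho)^u\eta^{u/3}\le C^q\eta^{\delta q/12}\rho^{-q},$$
where $C$ depends on $\delta$ and $K$ but not on $\eta$.

Define $Q_2$ by giving mass $2^{-q}$ to each value of $\rho$ and spreading it evenly over the corresponding spaces $W=R_q(v)^\perp$. Such a $W$ contains $v$ and has dimension at most $r'$. Since $\rho\ge2^{-q}$,
$$Q_2(W)\rho^{\dim W-q}\ge(2^{1+r'}C)^{-q}\eta^{-\delta q/12}.$$
This is at least $2\Gamma^q$ when $\eta$ is small enough. □

### B. Three Lemmas on Random Equations

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_w$ be independent random linear forms on a finite-dimensional space $V$, with common kernel $V_w$. Let $0<\lambda\le1$ and $\mathcal A\subseteq V$. Suppose that*
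$$\prod_j\big(1+\mathbb P(\varphi_j(a)=0)/\lambda\big)\le\Theta\quad\text{for all }a\in\mathcal A.$$
*Then*
$$\mathbb E\big[\lambda^{\dim V-w-\dim V_w}\mathbf 1\{V_w\cap\mathcal A\ne\emptyset\}\big]\le\Theta.$$
*If $0\notin\mathcal A$, it follows that $\mathbb P(V_w\cap\mathcal A\ne\emptyset)\le\Theta\lambda^{w-\dim V+1}$.*

*Proof.* Let $V_j$ be the common kernel of the first $j$ forms. Let $\chi_j$ indicate that $\varphi_j$ vanishes on $V_{j-1}$, and let $\pi_j$ be the conditional mean of $\chi_j$ given the earlier forms. Each factor of $\prod_j\lambda^{-\chi_j}/(1+\pi_j/\lambda)$ has conditional mean at most one, so the product has mean at most one.

We have $\sum_j\chi_j=w-\dim V+\dim V_w$. By independence, $\pi_j$ is at most the value of the function $a\mapsto\mathbb P(\varphi_j(a)=0)$ at any point of $V_{j-1}$. Hence $\prod_j(1+\pi_j/\lambda)\le\Theta$ whenever $V_w$ meets $\mathcal A$. This proves the first claim. The second follows because $\dim V_w\ge1$ on that event. □

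**Lemma 3.** *In the setting of Lemma 1, let $A$ have $m\le q$ independent binary rows, and put $d=q-m$. With probability at least $1-2^{-q}$, there is a weight $Q_A$ on subspaces of $\ker A$ such that*
$$\sum_{W\ni v}Q_A(W)\rho(v)^{\dim W-d}\ge(\Gamma/8)^q\tag{6}$$
*for all $v\in\ker A$ with $2^{-(1-\delta)q}\le\rho(v)\le\rho_0$.*

*Proof.* Consider each $W$ in the support of $Q$ and each $\lambda\in\Lambda$ for which $W'=W\cap\ker A$ contains a vector with $\rho=\lambda$. Add to $W'$ the mass
$$8^{-q}Q(W)\lambda^{\dim W-m-\dim W'}.$$
Lemma 2, applied on $W$ with $\Theta=2^m$, bounds the expected total mass by $8^{-q}2^q2^m\le2^{-q}$. By Markov's inequality, the total exceeds one with probability at most $2^{-q}$. Keeping only the terms with $\lambda=\rho(v)$ and using (4) gives (6). □

**Lemma 4.** *Fix an integer $\sigma\ge1$. Take $t\le q$ bases of a space $G$ of dimension at most $q$. Attach to each vector $s$ of each basis its own independent binary or standard Gaussian vector $b\in\mathbb R^q$. The probability that some nonzero linear map $\Delta:G\to\mathbb R^q$, with image supported on at most $\sigma$ coordinates, satisfies all the equations $b^T\Delta s=0$ is at most $2^{-t+O_\sigma(\log^2q)}$.*

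*Proof.* Fix the $\sigma$ coordinates, in at most $q^\sigma$ ways. Expose the equations one basis at a time. Let $V$ be the current solution space, which initially has dimension at most $\sigma q$.

For the next basis $s_1,s_2,\dots$, put $V^0=V$ and $V^i=\{\Delta\in V:\Delta s_1=\dots=\Delta s_i=0\}$. This chain descends to zero and loses at most $\sigma$ dimensions per step. So it has at least $(\dim V)/\sigma$ strict steps. At each of them choose $\Delta_i\in V^{i-1}\setminus V^i$.

The matrix $(b_i^T\Delta_{i'}s_i)$, indexed by the strict steps, is triangular. Its diagonal entries are independent, and each is nonzero with probability at least $1/2$. With conditional probability at least $1/2$, at least half of them are nonzero. In that case $\dim V$ is multiplied by at most $1-1/(2\sigma)$.

A nonzero solution survives only if this happens at most $2\sigma\ln(\sigma q)$ times. By comparison with a binomial variable, the probability of that is at most $2^{-t}(t+1)^{2\sigma\ln(\sigma q)}$. □

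### C. Proof of Theorem 2

It suffices to bound the probability that $\operatorname{rank}A=m$ and (3) has a nonzero solution. Indeed, the case $m=0$, $p=1$ of that bound controls the singularity of a square matrix with binary rows. By adding rows, it then controls $\mathbb P(\operatorname{rank}A<m)$. We may assume $d\ge1$, and bounded $q$ is absorbed into $C_\varepsilon$.

Fix $\delta\in(0,1/4)$ and apply Lemma 1 with $\Gamma=2^{14}$. Put
$$\tau=2^{-(1-2\delta)q},\qquad\sigma=\lceil\rho_0^{-2}\rceil,\qquad h_0=\lceil16/\delta\rceil.$$
Fix a partition of the $s_j$ into $d$ bases. For a subspace $Z\subseteq\mathbb R^p$, define
$$g(Z)=d\dim Z-\#\{j:s_j\in Z\}.$$
This is the sum, over the $d$ bases, of their *deficiencies*. The deficiency of a basis is $\dim Z$ minus the number of its vectors in $Z$, and it is nonnegative.

*Step 1: replacing one vector at a time.* Suppose that $\operatorname{rank}A=m$. Assign the $a$th vector of an orthonormal basis of $\ker A$ to every $b_j$ with $j$ in the $a$th basis. Then (3) forces $\Delta=0$. So the determinant of (3) is a nonzero polynomial in the $b_j$, and it is almost surely nonzero for Gaussian $b_j$.

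Start with independent Gaussian vectors and replace them by the binary ones in order. If the final system is singular, some replacement $k$ turns a nonsingular system into a singular one. The other equations, which these two systems share, then have a line of solutions. Its generator satisfies $\Delta s_k\ne0$ and $b_k^T\Delta s_k=0$.

Fix $k$. From now on, $b_j$ for $j\ne k$ denotes the binary or Gaussian vector in these shared equations. Call a matrix $\Delta$ a *candidate* if
$$A\Delta=0,\qquad\Delta s_k\ne0,\qquad\rho(\Delta s_k)>\tau.$$
Say that it *survives* if $b_j^T\Delta s_j=0$ for all $j\ne k$. Since $b_k$ is independent of the shared equations, replacement $k$ causes singularity with probability at most
$$\tau+\mathbb P(\operatorname{rank}A=m\text{ and some candidate survives}).\tag{7}$$

*Step 2: the pattern of a candidate.* For a candidate $\Delta$, put
$$Z=\operatorname{span}\{s_j:\Delta s_j=0\},\qquad z=p-\dim Z,\qquad g=g(Z).$$
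The set $J=\{j:s_j\notin Z\}$ contains $k$ and has $dz+g$ elements. Order $J$ by nonincreasing $\rho(\Delta s_j)$, breaking ties by index. In this order, greedily select $j_1,\dots,j_z$ so that the $s_{j_i}$ form a basis modulo $Z$. Put $r_i=\rho(\Delta s_{j_i})$, so that $r_1>\tau$.

A subspace of dimension $\dim Z+i-1$ containing $Z$ contains at most $g+d(i-1)$ of the vectors indexed by $J$. So $j_i$ has position at most $g+d(i-1)+1$. Hence, for every $\lambda>0$,
$$\prod_{j\in J}\Big(1+\frac{\rho(\Delta s_j)}\lambda\Big)\le\Big(1+\frac1{2\lambda}\Big)^g\prod_{i=1}^z\Big(1+\frac{r_i}\lambda\Big)^d.\tag{8}$$

Let $h$ be the number of $r_i$ exceeding $\rho_0$. For $i\le h$, the Littlewood–Offord bound places the support of $\Delta s_{j_i}$ in a set $T_i$ of size $\sigma$. Put $Z'=Z+\operatorname{span}(s_{j_1},\dots,s_{j_h})$. We choose an integer $\ell$ and a scale $\lambda$ according to two cases.

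*Case I: $h=0$, or $1\le h<z$ and $r_{h+1}\ge q^{-3}$.* Let $\ell\ge1$ maximize $i^2r_{h+i}$ over $1\le i\le z-h$, and put $\lambda=r_{h+\ell}$. Then $\lambda\ge r_{h+1}/q^2\ge2^{-(1-\delta)q}$. Also $r_{h+i}/\lambda\le\ell^2/i^2$, and
$$\prod_{i\ge1}\Big(1+\frac{\ell^2}{i^2}\Big)=\frac{\sinh\pi\ell}{\pi\ell}\le e^{\pi\ell}.$$
So the left side of (8) is at most
$$\Theta=(1+1/(2\lambda))^{g+hd}\,e^{\pi\ell q}.$$

*Case II: otherwise.* Put $\ell=0$ and $\lambda=1/q$. Exactly $g+hd-g(Z')$ of the $s_j$ lie in $Z'\setminus Z$. Those outside $Z'$ number at most $q^2$ and have $\rho(\Delta s_j)<q^{-3}$. So the left side of (8) is at most
$$\Theta=e\,(1+1/(2\lambda))^{g+hd-g(Z')}.$$

In both cases $\lambda\le1/4$, and $\lambda\ge q^{-5}$ if $h\ge1$. The *pattern* of $\Delta$ is
$$(Z,h,\ell,\lambda,j_1,\dots,j_{h+\ell},T_1,\dots,T_h).$$
It determines $Z'$ and $\Theta$. Call a pattern *exceptional* if $h\ge1$ and one of the following holds:

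- $d\le\delta q$;
- $\ell=0$, $h\le h_0$ and $g(Z')\le\delta q$.

*Step 3: the probability of one pattern.* Condition on an $A$ of rank $m$ for which the weight in Lemma 3 exists. Fix a pattern and subspaces $W_1,\dots,W_\ell$ of $\ker A$. Let $V$ be the space of matrices $\Delta$ satisfying
$$A\Delta=0,\quad\Delta Z=0,\quad\operatorname{supp}(\Delta s_{j_i})\subseteq T_i\ (i\le h),\quad\Delta s_{j_{h+i}}\in W_i\ (i\le\ell).$$
The $s_{j_i}$ are independent modulo $Z$, so
$$\dim V\le dz-h(d-\sigma)-\sum_i(d-\dim W_i).$$
Apply Lemma 2 to the $dz+g-1$ equations indexed by $J\setminus\{k\}$. Take $\mathcal A$ to be the set of candidates in $V$ with the given pattern. One of them survives with probability at most
$$\Theta\,\lambda^{g+h(d-\sigma)+\sum_i(d-\dim W_i)}.$$

Multiply this inequality by $\prod_iQ_A(W_i)\lambda^{\dim W_i-d}$ and sum over the $W_i$. The right sides sum to at most $\Theta\lambda^{g+h(d-\sigma)}$.

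If a candidate with this pattern survives, it is counted on the left for every tuple with $W_i\ni\Delta s_{j_{h+i}}$. For $i\le\ell$ we have $2^{-(1-\delta)q}\le\lambda\le r_{h+i}\le\rho_0$ and $\dim W_i\le d$. By (6), the multipliers of these tuples sum to at least $2^{11\ell q}$. So the probability that a candidate with this pattern survives is at most $2^{-11\ell q}\Theta\lambda^{g+h(d-\sigma)}$. Since $\lambda+1/2\le3/4$, this is at most
$$(3/4)^{g+hd}q^{5h\sigma}\times\begin{cases}(e^\pi/2^{11})^{\ell q},&\ell\ge1,\\ e\,(q/2)^{-g(Z')},&\ell=0.\end{cases}\tag{9}$$

*Step 4: summing the nonexceptional patterns.* Given $Z$, $h$ and $\ell$, there are at most $q^{(2+\sigma)h}(q^22^q)^\ell$ patterns. Put
$$\alpha=q^{2+6\sigma}(3/4)^d,\qquad\beta=q^2(e^\pi/2^{10})^q\le32^{-q}.$$
If $d>\delta q$, then $\alpha\le(4/5)^{\delta q}\le1/2$, and so $\alpha^{h_0}\le32^{-q}$. By (9), the nonexceptional patterns with a given $Z$ contribute at most
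$$(3/4)^{g(Z)}\Big(\sum_{h\ge0,\,\ell\ge1}\alpha^h\beta^\ell+e\sum_{h>h_0}\alpha^h+e\,(q/2)^{-\delta q}\sum_{h\ge1}\alpha^h\Big)=(3/4)^{g(Z)}\,O(32^{-q}).$$
If $d\le\delta q$, nonexceptional patterns have $h=0$ and $\ell\ge1$, so the final bound again holds.

It remains to sum over the subspaces $Z$ spanned by some of the $s_j$. For such a $Z$, one of the $d$ bases has deficiency $t\le g(Z)/d$. Then $Z$ is spanned by a subset of that basis and $t$ further vectors $s_j$. Since $d(3/4)^d<\ln4$ for all $d\ge1$,
$$\sum_Z(3/4)^{g(Z)}\le d\,2^p\sum_t\binom Nt(3/4)^{dt}\le d\,2^pe^{pd(3/4)^d}\le q\,8^q.\tag{10}$$
Hence a nonexceptional candidate survives with conditional probability $O(q4^{-q})$. After allowing for the matrices $A$ excluded by Lemma 3, these candidates contribute at most $2^{1-q}$ to (7).

*Step 5: the exceptional patterns.* We no longer condition on $A$. An exceptional candidate gives a nonzero vector $\Delta s_{j_1}\in\ker A$ with at most $\sigma$ nonzero entries. By Lemma 4 with $G=\mathbb R$ and $t=m$, the event $\mathcal H$ that such a vector exists has probability at most $2^{-m+o(q)}$. If $d\le\delta q$, this is at most $2^{-(1-\delta)q+o(q)}$, which suffices.

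Suppose that $d>\delta q$ and an exceptional candidate survives. Since $g(Z')\le\delta q$, there is a set $\mathcal I$ of at least $d-\delta q$ of the bases, each of which contains a basis of $Z'$.

Consider the subspaces that are spanned by a subset of each basis in $\mathcal I$. This family is closed under intersection. Let $G$ be its smallest member containing $s_{j_1}$. Then $G\subseteq Z'$, and $G$ is determined by $(\mathcal I,j_1)$. There are at most $q^22^{H(\delta)q}$ such pairs, where $H$ is the binary entropy function.

The restriction of $\Delta$ to $G$ is nonzero. Its image is supported on $T_1\cup\dots\cup T_h$, a set of size at most $h_0\sigma$. After discarding the basis that contains the index $k$, this restriction satisfies the equations of at least $d-\delta q-1$ disjoint bases of $G$. By Lemma 4 and a union bound, such a map exists for some $(\mathcal I,j_1)$ with probability at most $2^{-d+(\delta+H(\delta))q+o(q)}$.

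That event depends only on the $b_j$, so it is independent of $\mathcal H$. Since $m+d=q$, the exceptional candidates contribute at most $2^{-(1-\delta-H(\delta))q+o(q)}$ to (7).

Finally, sum (7) over the at most $q^2$ values of $k$. The total is at most
$$q^2\Big(2^{-(1-2\delta)q}+2^{1-q}+2^{-(1-\delta-H(\delta))q+o(q)}\Big).$$
All implicit constants depend only on $\delta$. Taking $\delta$ small in terms of $\varepsilon$ completes the proof. □

### D. Proof of Theorem 1

Write $X=MS$ with $S\in\mathbb R^{p\times n}$ of full row rank. Any other such $S$ differs by an invertible left factor, which does not affect uniqueness in (1). We may therefore fix $S$ independently of the measurement matrices. When $\operatorname{rank}(AX)=p$, Algorithm 1 succeeds exactly when
$$A\Delta=0,\qquad B_k\Delta s_{i_k}=0,\quad k=1,\dots,n_v,\tag{11}$$
forces $\Delta=0$.

*(a)* By Edmonds' theorem [5], a list of vectors contains $d$ disjoint bases of $\mathbb R^p$ if and only if every subspace $Z$ misses at least $d(p-\dim Z)$ of its members. Take a $Z$ violating this condition for the sampled list. The matrices with $A\Delta=0$ and $\Delta Z=0$ form a space of dimension at least $d(p-\dim Z)$. Fewer scalar equations of (11) than this are nontrivial on that space. So (11) has a solution $\Delta\ne0$, and $(M+\Delta)S\ne X$ has the same measurements as $X$.

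*(b)* Almost surely, $\operatorname{rank}A=m_a$ and $\operatorname{rank}(AX)=p$. Keep only the equations belonging to $d$ disjoint bases. Step 1 of Appendix C shows that they force $\Delta=0$ almost surely.

*(c)* Apply Theorem 2 to the same equations, with $q=n_b$ and $m=m_a$. This gives (2).

To bound $P_X$, choose $M$ so that some $p$ of its rows form the identity matrix. Condition on the columns of $A$ that correspond to the other rows. Up to a common scalar, the columns of $AM$ are then independent binary vectors in $\mathbb R^{m_a}$. The $i$th lies in the span of its predecessors with probability at most $2^{i-1-m_a}$. Therefore
$$P_X\le2^{p-m_a},\qquad1-P_X\ge\prod_{i\ge1}(1-2^{-i})>1/4.$$
Adding $m_a-p$ independent binary columns and applying Theorem 2 with $q=m_a$, $m=0$ and rank one gives $P_X\le C_\varepsilon2^{-(1-\varepsilon)m_a}$.

*(d)* Given $A$, the first row of $B_1$ equals the first row of $A$ with probability $2^{-n_b}$. In that case (11) imposes at most $pd-1$ equations on $\{\Delta:A\Delta=0\}$, which has dimension at least $pd$. So the algorithm fails, and
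$$P_{\rm fail}\ge P_X+(1-P_X)2^{-n_b}\ge P_X+2^{-n_b-2}.\qquad\square$$

## References

[1] G. Martín and J. M. Bioucas-Dias, "Hyperspectral blind reconstruction from random spectral projections," *IEEE J. Sel. Topics Appl. Earth Observ. Remote Sens.*, vol. 9, 2016.

[2] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai, and M. Jacob, "Two step recovery of jointly sparse and low-rank matrices: Theoretical guarantees," arXiv:1412.2669, 2014.

[3] K. Lee, R. S. Srinivasa, M. Junge, and J. Romberg, "Approximately low-rank recovery from noisy and local measurements by convex program," arXiv:2110.15205, 2021.

[4] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," arXiv:2102.10217, 2021.

[5] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

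[6] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[7] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[8] T. Tao and V. Vu, "On the singularity probability of random Bernoulli matrices," *J. Amer. Math. Soc.*, vol. 20, 2007.

[9] J. Bourgain, V. Vu, and P. M. Wood, "On the singularity probability of discrete random matrices," *J. Funct. Anal.*, vol. 258, 2010.

[10] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, 2020.

[11] X. Hu, Z. Song, and X. Wu, "Sharp singularity asymptotics for discrete random matrices," arXiv:2609.39463, 2026.

[12] V. Jain, A. Sah, and M. Sawhney, "On the smoothed analysis of the smallest singular value with discrete noise," arXiv:2009.01699, 2020.

[13] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, vol. 82, 1998.

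[14] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[15] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.
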